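# Band-Limited Limits of Polynomial Sieve Estimators with Heavy Tailed Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the probability limit of least squares on polynomials of degree $k_n\to\infty$, $k_n=o(n)$, when a scalar regressor is heavy tailed and no observation is trimmed. The outcome has finite variance. The regressor has a density with a finite logarithmic integral. Its tails are either balanced and regularly varying with index $\alpha$, or symmetric, monotone, and lighter than every power ($\alpha=\infty$). Let $h_n$ solve $n\mathbb P(|X|>h_n)=h_n$. If $k_n/h_n\to\kappa\in(0,\infty)$, the estimator acts as a low-pass filter. It converges to the best mean square approximation of the regression function by entire functions of exponential type at most $c_X\kappa^{1+1/\alpha}$, where $c_X$ is explicit. If $\kappa=0$ and $\alpha<\infty$, it collapses to a polynomial of degree at most $\alpha/2$. If $\kappa=\infty$, it is consistent in the sample norm. These results also hold under a Gaussian weighted Sobolev norm bound, with the approximation taken within that bound. The unconstrained results extend to nonnegative regressors such as the lognormal.

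**JEL classification:** C14, C21

**Keywords:** Sieve Estimation, Trimming, Heavy Tails, Compactness, Entire Functions

## 1 Introduction

Polynomials are the most familiar sieve, and many economic regressors are heavy tailed. The two fit together badly, because a polynomial that tracks the regression function in the center of the data is usually enormous at the outliers.

Freyberger and Masten (2015) study this tension using weighted norms. They show that a Sobolev ball with Gaussian downweighting is compact in a weighted sup-norm, although the underlying space contains polynomials of every degree. Their proposition 11 then shows that sieve least squares is consistent whenever the sieve dimension diverges, provided the regressor has sufficiently light sub-Gaussian tails. Their proposition 12 removes the tail condition by downweighting outliers in the objective function, a generalized form of trimming. This leaves a natural question. If the regressor is heavy tailed and we do not trim, what does the estimator estimate?

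For the tails described in the abstract, we show that it estimates a band-limited version of the regression function. The relevant scale for the degree is the number $h_n$ such that, on average, $h_n$ observations exceed $h_n$ in absolute value. When the degree is proportional to $h_n$, the estimator converges to the projection of the regression function onto the functions with no frequencies above a cutoff $\tau$. We compute $\tau$ exactly.

Two examples for ordinary least squares illustrate the results.

- Let $X$ be standard Cauchy and $k_n^2/(2n)\to\tau\in(0,\infty)$. If the regression function is $\cos\omega x$ with $\omega\le\tau$, the estimator is consistent. If $\omega>\tau$, it converges to $e^{-(\omega-\tau)}\cos\tau x$.
- Let $X$ have a $t$-distribution with three degrees of freedom. If $k_n\to\infty$ and $k_n=o(n^{1/4})$, the estimator converges to the best *linear* predictor, whatever the regression function is.

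Conventional standard errors give no warning. When the degree is proportional to $h_n$, they are of order $n^{-1/2}$.

The argument has two steps. The first is a compactness result: with high probability, the polynomials of degree $O(h_n)$ whose sample norm is at most one lie in a fixed compact set. The outliers thus impose a compact parameter space even when the researcher does not. The second step identifies which functions are limits of such polynomials.

Several literatures are related. Newey (1997) and Belloni, Chernozhukov, Chetverikov, and Kato (2015) analyze series regression by comparing sample and population Gram matrices. So do Cohen, Davenport, and Leviatan (2013) and Migliorati, Nobile, von Schwerin, and Tempone (2014) in numerical analysis. Hansen (2015) allows unbounded regressors within this approach, and Chen and Christensen (2015) handle them by trimming. For power tails the population Gram matrix of a high degree polynomial basis does not exist. For lognormal regressors, Glasserman and Yu (2004) show that stable estimation of the coefficients allows only very few terms, and Ernst, Mugler, Starkloff, and Ullmann (2012) show that population polynomial expansions can converge to the wrong limit. We are not aware of an earlier result identifying the limit of the untrimmed estimator at degrees of order $h_n$.

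Our tools come from approximation theory. For a fixed measure, the role of the logarithmic integral and of entire functions of exponential type goes back to Bernstein, Akhiezer, and Krein; see Koosis (1988) and Dym and McKean (1976). Gubkin (2026) studies the complementary case of a divergent integral. Our compactness result is in the spirit of Koosis's theorem on polynomials with small logarithmic sums over the integers.

That zeros of extremal polynomials attach to sparse nodes is due to Rakhmanov (1996) and Dragnev and Saff (1997). Beckermann and Kuijlaars (2001) apply this idea to conjugate gradients. The mixtures of arcsine laws that we use appear in Kuijlaars and Van Assche (1999). Those papers describe polynomials on an exponential scale, up to factors $e^{o(k)}$, whereas identifying the estimator's limit requires accuracy $o(1)$. Lubinsky (2009) obtains spaces of entire functions as local limits of polynomial spaces in random matrix theory. Finally, $h_n$ is the population Hirsch index of Beirlant and Einmahl (2010).

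Section 2 defines the estimator. Sections 3 and 4 treat full support and nonnegative regressors. Section 5 gives applications and section 6 concludes. All proofs are in the appendices.

## 2 Norms and estimators

Let $\{(Y_i,X_i)\}_{i=1}^n$ be iid with $\mathbb E(Y^2)<\infty$. The scalar $X$ has distribution $P$ and density $f$. Let $g_0(x)=\mathbb E(Y\mid X=x)$ and $U=Y-g_0(X)$. Define
$$\|g\|_P^2=\mathbb E(g(X)^2),\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n g(X_i)^2 .$$
Fix $0<\delta_s<\delta_c$. Following Freyberger and Masten (2015), the strong norm and the consistency norm are
$$\|g\|_s^2=\int\big(g(x)^2+g'(x)^2\big)e^{-\delta_sx^2}dx,\qquad \|g\|_c=\sup_{x\in\mathbb R}|g(x)|e^{-\delta_cx^2}.$$
For $0<B<\infty$ let $\Theta=\{g:\|g\|_s\le B\}$, and assume $g_0\in\Theta$. By their theorems 3 and 4, $\Theta$ is $\|\cdot\|_c$-compact. We also allow $B=\infty$, which means that no constraint is imposed on the estimator or on $g_0$.

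Let $\mathscr P_k$ be the real polynomials of degree at most $k$. Throughout, $k_n\to\infty$ and $k_n/n\to0$. The estimator is
$$\widehat g=\operatorname*{argmin}_{p\in\mathscr P_{k_n}\cap\Theta}\widehat Q_n(p),\qquad \widehat Q_n(p)=\frac1n\sum_{i=1}^n(Y_i-p(X_i))^2 .$$
For $B<\infty$ this is the estimator in their proposition 11 with a polynomial sieve. For $B=\infty$ it is ordinary least squares.

An entire function $F$ has *exponential type at most* $\tau$ if $\limsup_{|z|\to\infty}|z|^{-1}\log|F(z)|\le\tau$. Let $\mathscr E_\tau$ be the set of such functions which are real on $\mathbb R$ and have $\|F\|_P<\infty$. It contains $\cos\omega x$ and $\sin\omega x$ exactly when $|\omega|\le\tau$.

## 3 Regressors with full support

### 3.1 Tail conditions

**Assumption 1.** $\displaystyle\int\frac{|\log f(x)|}{1+x^2}\,dx<\infty$.

This is Krein's condition. It excludes exponential and lighter tails, and it implies $f>0$ almost everywhere.

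**Assumption 2.** One of the following holds.

(a) $f$ is regularly varying at $+\infty$ with index $-1-\alpha$ for some $\alpha\in(0,\infty)$, and $f(-x)/f(x)$ has a positive finite limit as $x\to\infty$.

(b) $f$ is even, and for every $\beta>0$ the function $x^\beta f(x)$ is decreasing for all large $x$. In this case we set $\alpha=\infty$ and $1/\alpha=0$.

The $t$-distributions satisfy assumptions 1 and 2(a). Densities proportional to $\exp(-|x|^\beta)$ with $0<\beta<1$ satisfy assumptions 1 and 2(b). Define $h_n$ by
$$n\,\mathbb P(|X|>h_n)=h_n .$$
Then $h_n\to\infty$ and $h_n/n\to0$.

We next define the constant in the cutoff. In case (a), let $q_\pm=\lim_{x\to\infty}\mathbb P(\pm X>x)/\mathbb P(|X|>x)$. Let $A$ have the arcsine density $1/(\pi\sqrt{(x+a)(b-x)})$ on $[-a,b]$, where $a,b>0$ solve
$$\mathbb E(\max(A,0)^\alpha)=q_+,\qquad \mathbb E(\max(-A,0)^\alpha)=q_- .$$
The solution exists and is unique. Indeed, the ratio of the two moments increases continuously from $0$ to $\infty$ with $b/a$, and their sum then fixes the scale. Set
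$$c_X=\frac{\alpha}{(\alpha+1)\sqrt{ab}} .$$
When $q_+=q_-$,
$$c_X=\frac{\alpha}{\alpha+1}\left(\frac{\Gamma((\alpha+1)/2)}{\sqrt\pi\,\Gamma(1+\alpha/2)}\right)^{1/\alpha}.$$
In case (b), set $a=b=c_X=1$.

### 3.2 Compactness and closure results

**Theorem 1** (Compactness)**.** Suppose assumptions 1 and 2 hold, and let $M>0$. There is a constant $C$ such that, with probability approaching one,
$$|p(z)|\le\|p\|_n\,e^{C(1+|z|)}\qquad\text{for all }z\in\mathbb C\text{ and all }p\in\mathscr P_{\lceil Mh_n\rceil}.$$

By Montel's theorem, the entire functions bounded by $e^{C(1+|z|)}$ form a compact set under locally uniform convergence. On this set, locally uniform convergence implies convergence in $\|\cdot\|_c$ and $\|\cdot\|_s$, by Cauchy's estimates and dominated convergence. The next result says which functions occur as limits.

**Theorem 2** (Closure)**.** Suppose assumptions 1 and 2 hold and $k_n/h_n\to\kappa\in(0,\infty)$. Let
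$$\tau=c_X\,\kappa^{1+1/\alpha}. \tag{1}$$

1. Every subsequence of sample sizes has a further subsequence along which the following holds almost surely. Any sequence $p_n\in\mathscr P_{k_n}$ with $\|p_n\|_n$ bounded is relatively compact under locally uniform convergence on $\mathbb C$, and all of its limit points belong to $\mathscr E_\tau$.
2. For every $F\in\mathscr E_\tau$,
$$\inf_{p\in\mathscr P_{k_n}}\big(\|p-F\|_n+\|p-F\|_s\big)\xrightarrow{p}0 .$$

For intuition, note that a polynomial of degree $k$ has only $k$ zeros. To keep its sample norm bounded, it must place a zero next to each remote observation. The remaining zeros spread over the range where observations are plentiful, and this range is of order $k$. Near the origin they can therefore achieve only a finite density, which turns out to be $\tau/\pi$. This is the density of the zeros of $\sin\tau x$.

### 3.3 The limit of the estimator

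**Theorem 3** (Limit of sieve least squares)**.** Suppose assumptions 1 and 2 hold, $0<B\le\infty$, and $k_n/h_n\to\kappa$.

1. Suppose $0<\kappa<\infty$ and define $\tau$ by (1). Then $\|F-g_0\|_P$ has a unique minimizer $g_\tau$ over $F\in\mathscr E_\tau\cap\Theta$, and
$$\|\widehat g-g_\tau\|_c+\|\widehat g-g_\tau\|_n\xrightarrow{p}0 .$$
2. Suppose $\kappa=0$ and $\alpha<\infty$. Then the same conclusion holds with $\mathscr E_0$ in place of $\mathscr E_\tau$. Moreover, $\mathscr E_0$ is the set of polynomials $p$ with $\|p\|_P<\infty$, all of which have degree at most $\alpha/2$.
3. Suppose $\kappa=\infty$. Then $\|\widehat g-g_0\|_n\xrightarrow{p}0$. If $B<\infty$, then also $\|\widehat g-g_0\|_c\xrightarrow{p}0$.

**Corollary 1.** Suppose assumptions 1 and 2 hold, and $g_0$ is not almost everywhere equal to an entire function of exponential type. Then $\|\widehat g-g_0\|_n\xrightarrow{p}0$ if and only if $k_n/h_n\to\infty$. If $B<\infty$, the same equivalence holds for $\|\cdot\|_c$.

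The condition on $g_0$ holds for the logistic function, the normal cdf, and any function with a kink. Smoothness of $g_0$ therefore does not prevent the inconsistency.

## 4 Nonnegative regressors

Now suppose $X\ge0$ has density $f_X$. Let $T=\pm\sqrt X$ with an independent fair sign, so that $T$ has density $f_T(t)=|t|f_X(t^2)$. In this section $\alpha$, $c_X$, $h_n$, $\mathscr E_\tau$, and the norms are all defined using $T$ in place of $X$.

**Theorem 4** (Limit of sieve least squares on a half line)**.** Suppose $f_T$ satisfies assumptions 1 and 2, $B=\infty$, and $k_n/h_n\to\kappa$. Then the conclusions of theorem 3 hold for the functions $t\mapsto\widehat g(t^2)$ and $t\mapsto g_0(t^2)$, with (1) replaced by
$$\tau=2c_X\,\kappa^{1+1/\alpha}.$$

For $0<\kappa<\infty$, the estimator thus passes the functions $\cos(\omega\sqrt x)$ with $\omega\le\tau$.

## 5 Applications

In the first two subsections $B=\infty$.

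### 5.1 Specific distributions

**Example 5.1** (Student regressors)**.** For the $t$-distribution with $\nu$ degrees of freedom, $\alpha=\nu$ and $h_n$ is of order $n^{1/(1+\nu)}$. Suppose $k_n=o(h_n)$. Then $\widehat g$ converges to the constant $\mathbb E(Y)$ if $\nu\le2$, and to the best linear predictor if $2<\nu\le4$. In particular, when $\nu\le2$, the condition $k_n^3/n\to0$ that is familiar from compactly supported regressors forces $\widehat g$ to converge to a constant.

**Example 5.2** (Cauchy regressors)**.** Here $c_X=1/\pi$ and $h_n^2\sim2n/\pi$, so $\tau=\lim k_n^2/(2n)$. Let $F\in\mathscr E_\tau$ and $\omega\ge\tau$. The Paley–Wiener theorem, applied to $(F(z)-F(-i))/(z+i)$, shows that $e^{i\omega z}F(z)/(z+i)$ is in the Hardy space $H^2$ of the upper half plane. Cauchy's formula then gives
$$\mathbb E(\cos(\omega X)F(X))=e^{-\omega}\operatorname{Re}F(i).$$
Hence $\cos\omega x-e^{-(\omega-\tau)}\cos\tau x$ is orthogonal to $\mathscr E_\tau$. This proves the formula in the introduction.

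**Example 5.3** (Lognormal regressors)**.** If $\log X\sim\mathcal N(0,\sigma^2)$, theorem 4 applies with $\alpha=\infty$. Here
$$\log h_n\sim\sigma\sqrt{(\log n)/2},\qquad \tau=2\lim k_n/h_n .$$
Polynomials are not dense in $L_2(P)$ for this distribution, so the population polynomial approximations of some $g_0$ never converge to $g_0$. Nonetheless the estimator is consistent in the sample norm, for every $g_0$, once $k_n/h_n\to\infty$.

### 5.2 Standard errors

Let $K_n(x,\cdot)$ be the reproducing kernel of $(\mathscr P_{k_n},\|\cdot\|_n)$, so that $\widehat g(x)=n^{-1}\sum_iK_n(x,X_i)Y_i$. The conventional standard error is $\widehat\sigma\sqrt{K_n(x,x)/n}$, where $\widehat\sigma^2$ is the usual residual variance.

**Proposition 1.** Suppose the conditions of part 1 of theorem 3 hold with $B=\infty$, and $\operatorname{var}(Y\mid X)$ is bounded. Then $(\mathscr E_\tau,\|\cdot\|_P)$ has a reproducing kernel $K^\tau$. For each $x\in\mathbb R$, $K_n(x,x)\xrightarrow{p}K^\tau(x,x)$ and
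$$\sqrt n\,\big(\widehat g(x)-\mathbb E(\widehat g(x)\mid X_1,\dots,X_n)\big)\xrightarrow{d}\mathcal N\big(0,\ \mathbb E(K^\tau(x,X)^2U^2)\big).$$
If $g_\tau(x)\ne g_0(x)$, the coverage probability of the conventional confidence interval for $g_0(x)$ converges to zero.

### 5.3 Trimming

Let $B<\infty$. By proposition 12 of Freyberger and Masten (2015), weighting the $i$th squared residual by $e^{-2\delta_cX_i^2}$ gives $\|\cdot\|_c$-consistency for every $k_n\to\infty$. Corollary 1 shows that the moment condition in their proposition 11 cannot simply be deleted. Under its hypotheses, the unweighted estimator is consistent exactly when $k_n/h_n\to\infty$. Theorem 3 gives the asymptotic cost of not weighting at smaller degrees.

## 6 Conclusion

Under assumptions 1 and 2, polynomial sieves of degree proportional to $h_n$ converge to a space of band-limited functions with an explicit cutoff, and the untrimmed estimator converges to the projection on that space. We have not obtained rates of convergence. When $\alpha=\infty$ and $\kappa=0$, we have shown inconsistency but have not identified the limit. Two tails with different indices, and vector regressors, are also not covered.

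## A Some useful lemmas

Assumptions 1 and 2 are maintained. We write $h=h_n$ and abbreviate "with probability approaching one" as wpa1. Constants $C$ do not depend on $n$ and may change from line to line. Define
$$J(F)=\int\frac{\log^+|F(t)|}{1+t^2}\,dt,\qquad \mathsf P\phi(z)=\frac{|\operatorname{Im}z|}{\pi}\int\frac{\phi(t)}{|t-z|^2}\,dt .$$
Since $2\log^+|F|\le F^2f+|\log f|$, assumption 1 shows that $\|F\|_P<\infty$ implies $J(F)<\infty$.

We use two classical inequalities. First, if $F$ has exponential type at most $\tau$ and $J(F)<\infty$, then for nonreal $z$
$$\log|F(z)|\le\tau|\operatorname{Im}z|+\mathsf P\log^+|F|(z) \tag{2}$$
(Koosis 1988, chapter III). This covers polynomials, with $\tau=0$. Second, if $E$ is a subset of positive measure of a compact interval $I$ and $p\in\mathscr P_k$, then Remez's inequality gives
$$\max_I|p|\le(4|I|/|E|)^k\sup_E|p|$$
(Borwein and Erdélyi 1995, section 5.1).

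We also use the following consequence of the strong law. Almost surely, whenever continuous functions $g_n$ converge locally uniformly to $g$,
$$\liminf_n\frac1n\sum_i(V_i-g_n(X_i))^2\ge\mathbb E\big((V-g(X))^2\big), \tag{3}$$
where $V$ is any of $0$, $Y$, or $g_0(X)$. This also holds along subsequences. To see it, discard the terms with $|X_i|>L$, use separability of the continuous functions on $[-L,L]$, and let $L\to\infty$.

**Lemma 1.** Suppose $F$ is entire, $J(F)<\infty$, and (2) holds. Then $\log|F(z)|\le\tau|\operatorname{Im}z|+o(|z|)$ as $|z|\to\infty$. If $\tau=0$, then $\log|F(z)|\le C_0\rho J(F)$ for $|z|\le\rho$ and $\rho\ge1$, where $C_0$ is an absolute constant.

*Proof.* The area integral of $|\operatorname{Im}w|/|t-w|^2$ over $|w|\le2\rho$ is at most $C\rho^3/(\rho^2+t^2)$. For $|t|\le4\rho$ this follows by bounding the integrand by $1/|t-w|$, and otherwise by $8\rho/t^2$. Let $|z|\le\rho$ and $0<\varepsilon\le1$. Average (2) over the disc with center $z$ and radius $\varepsilon\rho$. By subharmonicity,
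$$\log|F(z)|\le\tau(|\operatorname{Im}z|+\varepsilon\rho)+\frac{C\rho}{\varepsilon^2}\int\frac{\log^+|F(t)|}{\rho^2+t^2}\,dt .$$
The integral is at most $J(F)$ for $\rho\ge1$, and it tends to zero as $\rho\to\infty$. Both claims follow. □

**Lemma 2.** Let $\nu\le P$ be a measure of mass $m>0$, and let $k\ge1$. With probability at least $1-16/k$, all $p\in\mathscr P_k$ with $\|p\|_n\le1$ and all $t\ge1$ satisfy
$$\nu(|p|>t)\le 2t^{-2}+19\sqrt{km/n}.$$

*Proof.* The bound is trivial if $k>nm$ or if $p$ is constant, so assume neither. Partition $\mathbb R$ into $N=\lceil\sqrt{knm}\,\rceil$ intervals of equal $\nu$-measure. Each has expected sample count at least $\mu=nm/N$. Call an interval sparse if its count is below $\mu/2$.

By Chebyshev's inequality each interval is sparse with probability at most $4/\mu$. These events are pairwise negatively correlated, because given one multinomial count, another is stochastically decreasing in it. The number of sparse intervals therefore has mean and variance at most $4N/\mu\le16k$. It exceeds $17k$ with probability at most $16/k$.

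At most $2k$ intervals contain a solution of $|p|=t$. At most $n/t^2$ observations have $|p(X_i)|>t$, so at most $2n/(\mu t^2)$ nonsparse intervals are contained in $\{|p|>t\}$. Multiplying the total number of these three kinds of intervals by $m/N$ gives the result. □

**Lemma 3.** There are $\gamma,K_0,x_0>0$ such that
$$f(y)\le K_0|x/y|^{1+\gamma}f(x)\qquad\text{for }|y|\ge|x|\ge x_0. \tag{4}$$
Fix $j_0\ge1$ with $2^{j_0}\ge x_0$. For $j\ge j_0$ let $D_j=\{2^j\le|x|<2^{j+1}\}$ and $m_j=2^{j+1}\inf_{D_j}f$. Then $0<m_j\le1$, and
$$\sum_{j\ge j_0}2^{-j}\log\frac1{m_j}<\infty,\qquad \frac{h}{nm_j}\le C\Big(\frac{2^j}{h}\Big)^\gamma\ \text{ when }2^{j+1}\le h. \tag{5}$$
Also, $\log n=o(h)$.

*Proof.* Inequality (4) is immediate in case (b). In case (a) it follows from Potter's bounds (Bingham, Goldie, and Teugels 1987, theorem 1.5.6). It gives $\log(1/m_j)\le\log K_0+|\log f(y)|$ for $y\in D_{j+1}$. Averaging over $y$ and using assumption 1 proves the first part of (5). Integrating (4) over $|y|>h$, with $x\in D_j$, proves the second.

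Finally, let $j$ be the smallest integer with $2^j\ge h$. Then $h/n\ge m_j$, so $\log(n/h)\le\log(1/m_j)=o(h)$. □

For the last lemma let $k=k_n$ and $k/h\to\kappa\in(0,\infty)$. For $r>0$ let $\omega_r$ be the arcsine distribution on
$$I_r=r^{-1/\alpha}\kappa^{-1-1/\alpha}[-a,b],$$
and define
$$\lambda_r=\int_0^r\omega_t\,dt,\qquad G_r(z)=\int\log|1-z/w|\,\lambda_r(dw).$$

**Lemma 4.**

1. $\lambda_r$ has mass $r$ and a density $\lambda_r'\in L_{3/2}(\mathbb R)$. For almost every $u$, $\liminf_n nf(ku)\ge\lambda_r'(u)$.
2. In case (a), the restriction of $k^{-1}\sum_i\delta_{X_i/k}$ to $\mathbb R\setminus I_r$ converges weakly in probability to the restriction of $\lambda_r$. In case (b) this holds if $I_r$ and $\lambda_r$ are defined using any smaller positive number in place of $\kappa$.
3. $G_r(z)$ is continuous in $z$ and in $r$, is nonnegative, and vanishes on $I_r$. With $\tau$ as in (1),
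$$\lim_{z\to0,\ z\notin\mathbb R}\frac{G_r(z)}{|\operatorname{Im}z|}=\frac1\pi\int\frac{G_r(u)}{u^2}\,du=\tau r^{1+1/\alpha}.$$

*Proof.* In case (a), for $u>0$,
$$\lambda_\infty((u,\infty))=\int_0^\infty\mathbb P\big(t^{-1/\alpha}\kappa^{-1-1/\alpha}A>u\big)\,dt=q_+\kappa^{-1-\alpha}u^{-\alpha}=\lim_n\frac nk\,\mathbb P(X>ku),$$
and similarly for the left tail. By Karamata's theorem, $nf(ku)\to\lambda_\infty'(u)$ for $u\ne0$. Now $\lambda_r\le\lambda_\infty$, with equality outside $I_r$, because the intervals $I_t$ decrease in $t$. For the same reason $\lambda_r'$ is bounded near zero, and so it is bounded everywhere. This proves part 1. Part 2 follows from the law of large numbers for the binomial counts in half lines.

In case (b), $\lambda_r$ is $r$ times the arcsine distribution on $[-1/\kappa,1/\kappa]$, whose density is in $L_{3/2}$. Fix $\beta>1$. For large $n$, monotonicity of $x^\beta f(x)$ gives
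$$nf(uh)\ge\tfrac12(\beta-1)u^{-\beta}\quad(0<u<1),\qquad n\mathbb P(|X|>uh)\le u^{1-\beta}h\quad(u>1).$$
Since $\beta$ is arbitrary, parts 1 and 2 follow.

For part 3, the function $\int\log|1-z/w|\,\omega_t(dw)$ is the Green function of $\mathbb C\setminus I_t$ with pole at infinity. It is nonnegative, vanishes on $I_t$, and equals the Poisson integral of its values on $\mathbb R$. If $I_t=[-a_t,b_t]$, its normal derivative at zero is $1/\sqrt{a_tb_t}=t^{1/\alpha}\kappa^{1+1/\alpha}/\sqrt{ab}$. Integrate these statements over $t\in(0,r)$. Continuity in $z$ follows from $\lambda'_r\in L_{3/2}$. □

## B Proof of the compactness theorem 1

Let $k=\lceil Mh\rceil$. Let $\nu_j$ be the uniform measure of mass $m_j$ on $D_j$, so that $\nu_j\le P$. Apply lemma 2 to $P$ and to every $\nu_j$ with $2^{j+1}\le h$. There are $O(\log h)$ of these measures, so all the conclusions hold together wpa1. We work on this event and fix $p\in\mathscr P_k$ with $\|p\|_n\le1$. All constants below are uniform in $p$. By lemma 1 and homogeneity, it suffices to show that $J(p)\le C$.

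1. **Intermediate arguments.** Let $t_j=j/\sqrt{m_j}$. By lemma 2 and (5), the fraction of $D_j$ on which $|p|>t_j$ is at most
$$\varphi_j=2j^{-2}+C(2^j/h)^{\gamma/2}.$$
On that part of $D_j$, lemma 1 gives $\log^+|p|\le C_02^{j+1}J(p)$. Hence
$$\int_{D_j}\frac{\log^+|p(t)|}{t^2}\,dt\le2^{1-j}\log t_j+4C_0\varphi_jJ(p).$$
Sum over $j$ and use (5). For $l\ge j_0$ and $\eta\le1/2$,
$$\int_{2^l\le|t|\le\eta h}\frac{\log^+|p(t)|}{t^2}\,dt\le\varepsilon_l+(\varepsilon_l+C\eta^{\gamma/2})J(p), \tag{6}$$
where $\varepsilon_l\to0$ as $l\to\infty$. Fix $l$ and $\eta$ so that the coefficient of $J(p)$ is at most $1/4$, and so that $\varphi_j\le1/2$ whenever $j\ge l$ and $2^j\le\eta h$.

2. **Small arguments.** Lemma 2 gives $P(|p|>t)\le2t^{-2}+19\sqrt{k/n}$. Lebesgue measure on $[-2^l,2^l]$ is absolutely continuous with respect to $P$. So for a large fixed $t$ and all large $n$, the set $\{|p|>t\}\cap[-2^l,2^l]$ has length at most $1/(4C_02^l)$. By lemma 1, the contribution of $[-2^l,2^l]$ to $J(p)$ is at most $\pi\log t+J(p)/4$.

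3. **Large arguments.** Let $j$ be the largest integer with $2^j\le\eta h$. Then $|p|\le t_j$ on a subset of $[-h,h]$ of length at least $\eta h/2$, and $\log t_j=o(h)$ by (5). Remez's inequality gives
$$\log^+|p(ku)|\le Ck\log(2+|u|)\qquad\text{for all }u\in\mathbb R. \tag{7}$$
Substituting $t=ku$ shows that the contribution of $|t|>\eta h$ to $J(p)$ is at most $C$.

4. **Combine.** We have shown that $J(p)\le C+J(p)/2$. Since $p$ is a polynomial, $J(p)$ is finite. Hence $J(p)\le2C$. □

## C Proof of the closure theorem 2

Write $k=k_n$. The bounds in appendix B, with $M=2\kappa$, apply to $\mathscr P_k$.

### Part 1

1. **Bound the growth at scale $k$.** Define
$$Z_n(u)=\sup\{k^{-1}\log^+|p(ku)|:p\in\mathscr P_k,\ \|p\|_n\le1\}.$$
We claim that for each fixed $u\in\mathbb R$,
$$Z_n(u)\le G_1(u)+o_p(1). \tag{8}$$
Fix $r>1$ and $\varepsilon>0$. Choose $L>2|u|$ so that $\lambda_r([-L,L])>1$ and $\lambda_r(|w|>L)\log4\le\varepsilon$. Define
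$$\ell_n(w)=\min\{\lambda_r'(w)\mathbb 1(|w|\le L),\ nf(kw)\}.$$
By lemma 4, $\ell_n\to\lambda_r'\mathbb 1_{[-L,L]}$ in $L_{3/2}$.

   Let $w_i=X_i/k$, and select each $i$ independently with probability $\ell_n(w_i)/(nf(kw_i))$. The probability that $i$ is selected and $w_i\in dw$ is $(k/n)\ell_n(w)\,dw$. Hence more than $k$ points are selected wpa1. If $\|p\|_n\le1$ then $|p(X_i)|\le\sqrt n$ for all $i$. Lagrange interpolation at the selected points then gives $|p(ku)|\le\sqrt n\,\Lambda$, where
$$\Lambda=\sum_j\prod_{i\ne j}R(w_j,w_i),\qquad R(v,w)=\frac{|u-w|}{|v-w|},$$
and both indices run over the selected points.

   Let $0<\theta\le1/8$. By subadditivity of $x^\theta$ and independence,
$$\mathbb E(\Lambda^\theta)\le k\int\Big(1+\frac kn\psi_n(v)\Big)^{n-1}\ell_n(v)\,dv,\qquad \psi_n(v)=\int\big(R(v,w)^\theta-1\big)\ell_n(w)\,dw .$$
Now
$$R^\theta-1\le\theta\log R+\theta^2(\log R)^2\max(1,R^{1/8}).$$
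As functions of $w$, both $\log R$ and the coefficient of $\theta^2$ are bounded in $L_3([-L,L])$, uniformly in $|v|\le L$. Furthermore, for $|v|\le L$,
$$\int_{-L}^L\log R(v,w)\,\lambda_r(dw)=G_r(u)-G_r(v)+\int_{|w|>L}\log\frac{|v-w|}{|u-w|}\,\lambda_r(dw)\le G_r(u)+\varepsilon,$$
because $G_r\ge0$ and the last ratio is at most $4$. By Hölder's inequality,
$$\psi_n(v)\le\theta(G_r(u)+\varepsilon)+C\theta^2+o(1)$$
uniformly in $|v|\le L$. Take $\theta\le\varepsilon/C$. Markov's inequality gives
$$\mathbb P\big(k^{-1}\log\Lambda>G_r(u)+3\varepsilon\big)\le rk\exp\big(-k(\theta\varepsilon-o(1))\big)\to0 .$$
Since $\log n=o(k)$, letting $\varepsilon\downarrow0$ and $r\downarrow1$ proves (8).

2. **Bound the tail of the logarithmic integral.** By (7), (8), dominated convergence, and lemma 4, every $\eta'>0$ satisfies
$$\int_{|u|>\eta'}\frac{Z_n(u)}{u^2}\,du\le\pi\tau+o_p(1).$$
Substitute $t=ku$. Then add (6), with $J(p)\le C$, $l$ large, and $\eta$ small. We find that for each integer $m\ge1$ there is an $L_m$ such that, wpa1,
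$$\int_{|t|>L_m}\frac{\log^+|p(t)|}{t^2}\,dt\le\pi\tau+\frac1m\qquad\text{for all }p\in\mathscr P_k\text{ with }\|p\|_n\le1. \tag{9}$$

3. **Pass to the limit.** By a diagonal argument and the Borel–Cantelli lemma, any subsequence has a further subsequence along which, almost surely, the bound in theorem 1 and each of the bounds (9) hold eventually. Fix such a sample path, on which (3) also holds. After rescaling, assume $\|p_n\|_n\le1$. Montel's theorem gives relative compactness.

   Let $F$ be a limit point. By (3), $\|F\|_P\le1$, and so $J(F)<\infty$. For nonreal $z$ and $L\ge L_m$, (2) applied to $p_n$ and (9) give
$$\log|F(z)|\le\mathsf P\log^+|F|(z)+|\operatorname{Im}z|\Big(\tau+\frac1{\pi m}\Big)\sup_{|t|>L}\frac{t^2}{|t-z|^2}.$$
Let $L\to\infty$ and then $m\to\infty$. Thus $F$ satisfies (2), and $F\in\mathscr E_\tau$ by lemma 1.

### Part 2

1. **Reduce the type.** For $F\in\mathscr E_\tau$ and $1/2\le\theta<1$, let $F_\theta(z)=F(\theta z)$. By (4), for $L\ge2x_0$,
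$$\int_{|x|>L}F_\theta^2f\le2K_0\int_{|x|>L/2}F^2f .$$
Hence $F_\theta\in\mathscr E_{\theta\tau}$ and $\|F_\theta-F\|_P\to0$ as $\theta\uparrow1$. Also $\|F_\theta-F\|_s\to0$ by dominated convergence. By the law of large numbers, it suffices to treat $F\in\mathscr E_{\tau'}$ with $\tau'<\tau$.

2. **Localize $F$.** Choose $r<1$ and $\tau''$ with $\tau'<\tau''<\tau r^{1+1/\alpha}$. In case (b), also replace $\kappa$ in the definition of $I_r$ by a slightly smaller number. Then part 2 of lemma 4 applies, and the limit in its part 3 still exceeds $\tau''$. Choose $\delta>0$ such that
$$[-2\delta,2\delta]\subseteq I_r,\qquad 4\delta\le\tau''-\tau',\qquad G_r(\zeta)\ge\tau''|\operatorname{Im}\zeta|\ \text{ for }|\zeta|\le2\delta .$$
Let $\phi_n(\zeta)=F(k\zeta)e^{-k\zeta^2}$. Note that $-\operatorname{Re}\zeta^2=2(\operatorname{Im}\zeta)^2-|\zeta|^2$. By (2) and lemma 1, uniformly on $|\zeta|\le2\delta$,
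$$k^{-1}\log|\phi_n(\zeta)|\le\tau'|\operatorname{Im}\zeta|-\operatorname{Re}\zeta^2+o(1)\le G_r(\zeta)-|\zeta|^2+o(1). \tag{10}$$

3. **Choose interpolation nodes.** Let $\Delta$ be a closed disc centered at zero that contains $I_r$. For $0<\beta\le\delta/4$, let $\tilde\lambda$ be $\lambda_r$ with the gap $\{\delta-2\beta<|w|<\delta+2\beta\}$ removed. Define $\tilde G(z)=\int\log|1-z/w|\,\tilde\lambda(dw)$, which is continuous. Take $\beta$ so small that $|\tilde G-G_r|\le\delta^2/16$ on $\Delta$.

   We use two kinds of nodes. The first are all the points $X_i/k$ outside $I_r$. The second are distinct deterministic points of $I_r$ outside the gap, whose counting measure divided by $k$ converges weakly to the restriction of $\tilde\lambda$ to $I_r$. By lemma 4, the counting measure of all nodes, divided by $k$, converges weakly in probability to $\tilde\lambda$. Since $r<1$, there are at most $k$ nodes wpa1.

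   Let $V_n(z)=\prod_w(z-w)/\max(1,|w|)$, where the product runs over the nodes. Let $c=\int\log\min(1,|w|)\,\tilde\lambda(dw)$. Then
$$k^{-1}\log|V_n|\le\tilde G+c+o_p(1)\quad\text{uniformly on }\Delta, \tag{11}$$
with equality on the two circles $|\zeta|=\delta\pm\beta$. Indeed, on these circles the kernel $\log|\zeta-w|-\log\max(1,|w|)$ is bounded and equicontinuous for real $w$ outside the gap, so weak convergence applies uniformly. For the upper bound on $\Delta$, truncate the kernel from below, apply weak convergence, and remove the truncation by Dini's theorem.

4. **Interpolate.** Let $q_n$ be the Lagrange interpolant which equals $\phi_n$ at the nodes with $|w|<\delta$ and equals zero at all other nodes. It has real coefficients, and $q_n\in\mathscr P_k$ wpa1. For $\rho\in\{\delta-\beta,\delta+\beta\}$ and $|z|\ne\rho$, the residue theorem gives
$$q_n(z)=\phi_n(z)\mathbb 1(|z|<\rho)-\frac{V_n(z)}{2\pi i}\oint_{|\zeta|=\rho}\frac{\phi_n(\zeta)}{V_n(\zeta)(\zeta-z)}\,d\zeta .$$
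For each $z\in\Delta$ choose $\rho$ with $\big||z|-\rho\big|\ge\beta$. Since $\rho\ge3\delta/4$, (10) and (11) show that, wpa1 and for all $z\in\Delta$, the last term has modulus at most
$$C\exp\Big(k\Big[G_r(z)+\frac{\delta^2}8-\frac{9\delta^2}{16}+o_p(1)\Big]\Big)\le\exp\Big(k\Big[G_r(z)-\frac{\delta^2}4\Big]\Big). \tag{12}$$

5. **Conclude.** Let $p_n(z)=q_n(z/k)$. Since $\phi_n(z/k)=F(z)e^{-z^2/k}$ and $G_r(z/k)\to0$, (12) shows that $p_n\to F$ locally uniformly on $\mathbb C$, in probability.

   If $X_i/k\in I_r$, then $G_r(X_i/k)=0$, so (12) gives $|p_n(X_i)|\le|F(X_i)|+1$. Otherwise $p_n(X_i)=0$. Hence, wpa1, for every $L$,
$$\|p_n-F\|_n^2\le\sup_{|x|\le L}|p_n(x)-F(x)|^2+\frac1n\sum_i(2|F(X_i)|+1)^2\mathbb 1(|X_i|>L).$$
Since $\|F\|_P<\infty$, this gives $\|p_n-F\|_n\xrightarrow{p}0$. Theorem 1 now bounds $|p_n(z)|$ by $Ce^{C|z|}$ wpa1, and so $\|p_n-F\|_s\xrightarrow{p}0$ as well. □

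## D Remaining proofs

*Proof of theorem 3.* Let $Q(g)=\mathbb E((Y-g(X))^2)=Q(g_0)+\|g-g_0\|_P^2$.

**Part 1.** Let $Q^*$ be the infimum of $Q$ over $\mathscr E_\tau\cap\Theta$. For any $F$ in this set, apply part 2 of theorem 2 to $\theta F$ with $\theta<1$ close to one. This shows that
$$\inf_{p\in\mathscr P_{k_n}\cap\Theta}\|p-F\|_n\xrightarrow{p}0. \tag{13}$$
Hence $\widehat Q_n(\widehat g)\le Q^*+o_p(1)$. Since the zero function is feasible, $\|\widehat g\|_n^2\le4\widehat Q_n(0)$, which is almost surely bounded.

Take any subsequence. Pass to a further subsequence along which the bound on $\widehat Q_n(\widehat g)$, the bound in theorem 1, and part 1 of theorem 2 hold almost surely. Every limit point $F$ of $\widehat g$ lies in $\mathscr E_\tau\cap\Theta$, and (3) gives $Q(F)\le Q^*$. So the infimum is attained. The minimizer $g_\tau$ is unique, because $Q$ is strictly convex, $\mathscr E_\tau\cap\Theta$ is convex, and $f>0$ almost everywhere. It follows that
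$$\|\widehat g-g_\tau\|_c\xrightarrow{p}0,\qquad \widehat Q_n(\widehat g)\xrightarrow{p}Q^* .$$
Finally, $\widehat g$ is a projection onto a convex set, so every feasible $p$ satisfies
$$\|\widehat g-p\|_n^2\le\widehat Q_n(p)-\widehat Q_n(\widehat g). \tag{14}$$
Choosing $p$ by (13) with $F=g_\tau$ gives $\|\widehat g-g_\tau\|_n\xrightarrow{p}0$.

**Part 2.** Since $\alpha<\infty$, there is an integer $N$ with $f(x)\ge|x|^{-2N}$ for large $|x|$. Let $F\in\mathscr E_0$, and let $p$ be its Taylor polynomial of degree $N-1$. Then $(F(z)-p(z))/z^N$ has exponential type zero and is square integrable on $\mathbb R$. By the Paley–Wiener theorem it vanishes. So $\mathscr E_0$ consists of polynomials, and (13) is trivial for $F\in\mathscr E_0\cap\Theta$.

For every integer $m$ we eventually have $k_n\le\lceil h_n/m\rceil$. By part 1 of theorem 2 and a diagonal argument, the limit points of $\widehat g$ lie in $\bigcap_{\tau>0}\mathscr E_\tau=\mathscr E_0$. The rest of the proof of part 1 applies.

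**Part 3.** The function $g_0$ can be approximated in $\|\cdot\|_P$ by smooth functions with compact support. When $B<\infty$, cutting off and mollifying gives approximation in $\|\cdot\|_P+\|\cdot\|_s$. Each smooth function with compact support is, together with its derivative, the uniform limit of its truncated Fourier integrals. These belong to $\bigcup_\tau\mathscr E_\tau$. Since $k_n$ eventually exceeds every fixed multiple of $h_n$, part 2 of theorem 2 shows that (13) holds with $F=g_0$.

If $B<\infty$, repeat the proof of part 1 with $Q^*=Q(g_0)$, using the $\|\cdot\|_c$-compactness of $\Theta$ to obtain limit points. The unique minimizer of $Q$ over $\Theta$ is $g_0$.

If $B=\infty$, let $\Pi$ be the sample projection onto $\mathscr P_{k_n}$. Then
$$\|\widehat g-g_0\|_n\le\inf_{p\in\mathscr P_{k_n}}\|p-g_0\|_n+\|\Pi U\|_n .$$
Let $\sigma^2(X)=\operatorname{var}(Y\mid X)$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at most $k_n+1$. So for every $L$,
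$$\mathbb E\|\Pi U\|_n^2\le L(k_n+1)/n+\mathbb E\big(\sigma^2(X)\mathbb 1(\sigma^2(X)>L)\big).$$
Let $n\to\infty$ and then $L\to\infty$. □

*Proof of corollary 1.* Sufficiency is part 3 of theorem 3. For necessity, suppose $k_n\le Mh_n$ along a subsequence, and that $\widehat g$ is consistent in one of the two norms. Pass to a further subsequence along which this convergence is almost sure and part 1 of theorem 2 holds for the degrees $\lceil Mh_n\rceil$. Then $\widehat g$ has a locally uniform limit point $F$ of exponential type. Consistency in $\|\cdot\|_c$ gives $F=g_0$ directly. Consistency in $\|\cdot\|_n$ gives $F=g_0$ almost everywhere, by (3). Either conclusion is a contradiction. □

*Proof of theorem 4.* The map $p\mapsto p(t^2)$ identifies $\mathscr P_k$ with the even polynomials of degree at most $d=2k$, and it preserves the sample norm. Appendix B applies directly to the iid sample $T_i$.

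Suppose $0<\kappa<\infty$. In appendix C, rescale by $d$ instead of $k$ and use the $2n$ points $\pm T_i$. Their intensity is $2nf_T$. The calculation in lemma 4, with $(2n,d)$ in place of $(n,k)$, shows that its conclusions hold with $\kappa$ replaced by $\kappa'$, where $\kappa'=2^{\alpha/(1+\alpha)}\kappa$ in case (a) and $\kappa'=2\kappa$ in case (b). Its proof uses only counts in half lines, so the dependence between $T_i$ and $-T_i$ is irrelevant. The resulting cutoff is
$$c_X(\kappa')^{1+1/\alpha}=2c_X\kappa^{1+1/\alpha}.$$

Two steps of appendix C change. In step 1 of part 1, set $w_i=|T_i|/d$ and
$$\ell_n(w)=\min\{\lambda_r'(w)\mathbb 1(0<w\le L),\ 2nf_T(dw)\}.$$
Select $i$ with probability $\ell_n(w_i)/(2nf_T(dw_i))$. More than $d/2=k$ points are selected wpa1. Interpolate in the variable $w^2$, so that $R(v,w)=|u^2-w^2|/|v^2-w^2|$. The $L_3$ bounds still hold, because $|v^2-w^2|^{-3/8}$ times any power of $|\log|v^2-w^2||$ has a bounded integral over $[0,L]$, uniformly in $0\le v\le L$. Since $\lambda_r$ is symmetric,
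$$\int_0^L\log R(v,w)\,\lambda_r(dw)=\int_{-L}^L\log\frac{|u-w|}{|v-w|}\,\lambda_r(dw),$$
and the rest of that step is unchanged. In part 2, take $F$ even and choose the nodes symmetrically. The interpolant is then even.

Thus theorem 2 holds for even polynomials and the even members of $\mathscr E_\tau$. The proof of theorem 3 now applies within the even functions. Since $f_T$ and $g_0(t^2)$ are even, the best even approximation in $\mathscr E_\tau$ is also the best approximation in $\mathscr E_\tau$. □

*Proof of proposition 1.* The function $K_n(x,\cdot)$ minimizes $\|p\|_n^2-2p(x)$ over $\mathscr P_{k_n}$. Theorem 1 gives $\|K_n(x,\cdot)\|_n\le e^{C(1+|x|)}$ wpa1. Repeat part 1 of the proof of theorem 3 with this objective function. Convergence in $\|\cdot\|_s$ implies convergence at $x$, and (14) holds for this objective too. We find that $\|F\|_P^2-2F(x)$ has a unique minimizer $K^\tau(x,\cdot)$ over $\mathscr E_\tau$, and that $K_n(x,\cdot)$ converges to it in probability in $\|\cdot\|_c$ and in $\|\cdot\|_n$. The first order condition for this minimizer is the reproducing property.

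The centered estimator equals $n^{-1/2}\sum_iK_n(x,X_i)U_i$. Replacing $K_n$ by $K^\tau$ changes it by a term with conditional mean zero and conditional variance at most $C\|K_n(x,\cdot)-K^\tau(x,\cdot)\|_n^2=o_p(1)$. The central limit theorem gives the stated limit.

Finally, $\widehat\sigma^2\le n\widehat Q_n(0)/(n-k_n-1)=O_p(1)$. So the conventional interval has length $O_p(n^{-1/2})$, while its center converges in probability to $g_\tau(x)$. □
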